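Claude

*Autonomous unpublished manuscript*

**RECOMBINING TWO-POINT BOUNDS FOR
SCALAR MULTISTAGE RECOURSE PROBLEMS**

*Keywords:* stochastic programming, moment problem, two-point support, scenario tree, unimodality.

*Abbreviated title:* Recombining two-point bounds.

*Mathematics Subject Classification:* 90C15.

*Abstract:* Birge and Dulá showed that a convex function whose derivative is first convex and then concave has a two-point worst case under mean and variance constraints. We ask whether this survives when the bound is applied recursively. Our $n$-stage problem has a scalar state on the whole line, semi-linear recourse costs satisfying a no-arbitrage condition, and a nonaffine Lipschitz convex terminal cost. Only the conditional means and variances of the random increments are known. We show that the convex–concave condition passes from the terminal cost to every cost-to-go function. The best upper bound is then attained by a binary tree that recombines into at most $2k$ states at stage $k$, and this number is sharp. For a semi-linear terminal cost, the bound, the policy and the tree are found with at most $3n+1$ line searches, none nested in another. The condition is also necessary: every terminal cost that violates it requires three points in some two-stage problem.

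**1. Introduction.** A bound on the expectation of a convex function can be used in a multistage problem by applying it one stage at a time. Each application, however, produces a new function, which may lack the structure that made the bound easy to compute. Even if every stage needs only two points, $n$ stages appear to need $2^n$ states and $n$ nested searches. We show that neither difficulty arises for the two-point bound of Birge and Dulá [1] in the following problem.

A state $x_0\in\mathbb R$ is given. At stage $k=0,\dots,n-1$, having observed $\xi_1,\dots,\xi_k$, we move the state from $x_k$ to $y_k$. The next state is $x_{k+1}=y_k+\xi_{k+1}$. If $(\xi_1,\dots,\xi_n)$ has distribution $P$, the optimal value is

$$Z(P)=\inf E\Big\{\sum_{k=0}^{n-1}\nu_k(x_k-y_k)+f(x_n)\Big\},\qquad \nu_k(z)=\max\{l_kz,u_kz\},\tag{1.1}$$

where the infimum is over integrable nonanticipative decisions. For example, $x_k$ may be forecast demand less the stock on hand, $\xi_k$ a revision of the forecast, and $u_k$ and $l_k$ the buying and selling prices.

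Let $\mathcal P$ be the set of distributions under which each $\xi_k$ has conditional mean $0$ and a given conditional variance $t_k>0$. The best upper bound that this information allows is

$$U=\sup_{P\in\mathcal P}Z(P).\tag{1.2}$$

Let $\mathcal C$ be the class of convex, Lipschitz, nonaffine functions on $\mathbb R$, and let $S(f)=(f'(-\infty),f'(+\infty))$. Throughout, we assume that $f\in\mathcal C$ and that the prices satisfy the no-arbitrage condition

$$S(f)\cap(l_0,u_0)\cap\dots\cap(l_{n-1},u_{n-1})\ne\emptyset.\tag{1.3}$$

Let $\mathcal B$ consist of those $f\in\mathcal C$ for which $f'$ is convex on $(-\infty,c)$ and concave on $(c,\infty)$ for some $c$, called a *mode*. This is the condition of [1]. It says that the measure $f''$ is unimodal. Examples are semi-linear functions (maxima of two lines), Huber functions, and the expected shortage $E(x-D)^+$ for any integrable unimodal $D$.

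We prove the following for this problem.

1. The class $\mathcal B$ is mapped into itself by the mean–variance bound (Theorem 4.1).
2. If $f\in\mathcal B$, then $U$ is attained by a binary tree with at most $2k$ states at stage $k$. It is found with at most $3n+1$ line searches once the support pairs of $f$ are available, as they are in closed form for semi-linear $f$ (Theorem 5.1). The number $2k$ is sharp (Theorem 5.2).
3. Binary trees attain $U$ for all horizons, prices, variances and initial states only if $f\in\mathcal B$ (Theorem 6.1). Outside $\mathcal B$, even a binary worst case can have $2^n$ final states (Theorem 6.2).

Section 2 reviews earlier bounds, and Section 3 reduces (1.2) to a recursion. Section 4 proves the invariance of $\mathcal B$. Section 5 constructs the tree and gives an example. Section 6 treats functions outside $\mathcal B$.

**2. Background and previous bounds.** The single-stage bound is

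$$T_tf(y)=\sup\{Ef(y+\xi)\mid E\xi=0,\ E\xi^2=t\}.\tag{2.1}$$

Scarf [11] evaluated it for semi-linear functions. For $f(x)=|x-c|$,

$$T_tf(y)=r=\sqrt{(y-c)^2+t}.\tag{2.2}$$

The optimal support is $c\pm r$, where the quadratic $((x-c)^2+r^2)/(2r)$ touches $f$ from above.

Birge and Dulá [1, Theorem 5.1] proved that two points suffice whenever $f'$ is convex and then concave, and they located the points by a line search. They also observed that their condition is not necessary. Popescu [9] developed two-point support properties further and applied them to mean–covariance portfolio problems. These results concern a single expectation.

With several stages, bounding trees can be built from first moments and ranges, as in Frauendorfer [3]; see [8] for a survey. Such trees generally grow exponentially with the horizon. Minimax recursions under conditional constraints are standard (see Shapiro [12]). Gallego, Ryan and Simchi-Levi [4] and Xin and Goldberg [14] study the form and time consistency of minimax inventory policies under moment constraints. Xin and Goldberg [15] solve an inventory problem with martingale demand explicitly when the mean and range are known. Murthy and Padmanabhan [7] give conditions for affine policies to be optimal in distributionally robust linear control.

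Problems of the form (1.1) with a specified distribution arise in ordering with forecast updates [13] and in electricity dispatch [10], where threshold policies are known to be optimal. To our knowledge, neither the invariance of the Birge–Dulá class nor the recombination of the worst case under variance constraints has been established before. The closest precedent that we know for recombination is the continuous-time martingale with $|X_t|=\sqrt t$ (see Émery [2]). It corresponds to $f(x)=|x|$ and $x_0=0$ with no recourse.

**3. Multistage moment problem.** We write $\lambda$ for the leading coefficient of a quadratic $q$. If $q\ge f$, the points where $q=f$ are called *contact points*. At these points, the convex function $f$ is differentiable and $f'=q'$. We also use the *midpoint rule*: two lines of different slopes are the tangents of one quadratic at $a\ne b$ if and only if they cross at abscissa $(a+b)/2$.

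For $t>0$, the moments in (2.1) are interior to the set of possible moments. The duality theorem for moment problems [6] therefore gives, with the minimum attained,

$$T_tf(y)=\min\{q(y)+\lambda t\mid q\text{ quadratic},\ q\ge f\}.\tag{3.1}$$

**Lemma 3.1.** *Let $f\in\mathcal C$, $t>0$ and $W=T_tf$. The supremum in (2.1) is attained with finite support. If $q$ solves (3.1), then a feasible $\xi$ is optimal exactly when $y+\xi$ is almost surely a contact point of $q$. In that case,*

$$W'(y)=q'(y)=Ef'(y+\xi).\tag{3.2}$$

*Moreover, $W\in\mathcal C$, and $W'$ is a continuous increasing bijection of $\mathbb R$ onto $S(f)$.*

*Proof:* Since $f$ is not affine, $\lambda>0$, so $q-f$ grows quadratically. Along a maximizing sequence, $E(q-f)(y+\xi)\to0$. The sequence is thus uniformly square integrable, and any weak limit is feasible and carried by the compact set of contact points. Carathéodory's theorem gives finite support. The optimality criterion follows from $Eq(y+\xi)=W(y)$.

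The function $W$ is convex, and $f\le W\le f+L\sqrt t$, where $L$ is the Lipschitz constant of $f$. Hence $W\in\mathcal C$ and $S(W)=S(f)$. Since $q+\lambda t$ touches $W$ from above at $y$, we obtain (3.2).

It remains to prove strict convexity. Suppose that $W$ is affine near $y$, and let $\xi$ be optimal at $y$ with finite support. For small $|h|$,

$$W(y+h)\ge Ef(y+h+\xi)\ge W(y)+hW'(y)=W(y+h).$$

So $\xi$ is optimal at $y+h$, and $f$ is affine near each support point. Two support points $a+h$ and $b+h$ are then contact points of one quadratic, with tangents that do not depend on $h$. This contradicts the midpoint rule. ■

Now define

$$V_n=f,\qquad W_k=T_{t_{k+1}}V_{k+1},\qquad V_k(x)=\min_y\{\nu_k(x-y)+W_k(y)\}.\tag{3.3}$$

Let $\alpha_k<\beta_k$ solve $W_k'(\alpha_k)=l_k$ and $W_k'(\beta_k)=u_k$. We set $\alpha_k=-\infty$ if $l_k\le\inf W_k'$, and $\beta_k=+\infty$ if $u_k\ge\sup W_k'$. By (1.3) and backward induction, these are well defined, $V_k\in\mathcal C$, and $S(V_k)=(l_k,u_k)\cap S(V_{k+1})$.

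The unique minimizer in (3.3) is the point of $[\alpha_k,\beta_k]$ nearest to $x$. Thus $V_k$ equals $W_k$ on this interval and follows the tangents at $\alpha_k$ and $\beta_k$ outside it. From now on, $x_k$ and $y_k$ denote the states produced by this *threshold policy*.

**Theorem 3.1.** *We have $U=V_0(x_0)$. A distribution $P\in\mathcal P$ attains $U$ if and only if, for each $k$, the conditional distribution of $\xi_{k+1}$ almost surely attains $T_{t_{k+1}}V_{k+1}(y_k)$. The threshold policy is then optimal in (1.1).*

*Proof:* For every $P\in\mathcal P$,

$$V_k(x_k)\ge\nu_k(x_k-y_k)+E\{V_{k+1}(x_{k+1})\mid\xi_1,\dots,\xi_k\}.$$

The threshold policy therefore costs at most $V_0(x_0)$, with equality exactly under the stated condition. By Lemma 3.1, some finite tree satisfies this condition.

Suppose that $P$ satisfies it. By (3.2), $\pi_k=V_k'(x_k)$ is a bounded martingale. For $k<n$, $\pi_k=W_k'(y_k)$ is a subgradient of $\nu_k$ at $x_k-y_k$. Let another policy produce the states $x_k+d_k$. Then $d_0=0$, and $d_k$ is known at stage $k-1$. By convexity, its cost exceeds that of the threshold policy by at least

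$$\sum_{k=0}^{n-1}\pi_k(d_k-d_{k+1})+\pi_nd_n=\sum_{k=1}^n(\pi_k-\pi_{k-1})d_k,$$

which has mean zero. Hence $Z(P)=V_0(x_0)$. ■

**4. Invariance of the convex–concave class.** Let $f\in\mathcal B$, let $q$ be any quadratic, and put $h=(f-q)'$. Let $s_1,s_2,s_3$ be the difference quotients of $h$ over three consecutive intervals. Up to a common additive constant, they are averages of the unimodal measure $f''$. Therefore

$$s_2\ge\min\{s_1,s_3\}.\tag{4.1}$$

Our first lemma is a form of the sign argument in [1].

**Lemma 4.1.** *Let $f\in\mathcal B$. Suppose that a quadratic $q$ agrees with $f$ in value and derivative at $a<b$, but does not coincide with $f$ on $[a,b]$. Then $q>f$ everywhere except at $a$ and $b$.*

*Proof:* We have $h(a)=h(b)=\int_a^bh=0$, so $h$ takes both signs in $(a,b)$. By (4.1), no positive value there precedes a negative one. Choose $v<w$ in $(a,b)$ with $h(v)<0<h(w)$.

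Applying (4.1) to the points $x,a,v,w$ gives $h(x)>0$ for $x<a$. Applying it to $a,x,v,w$ gives $h(x)<0$ for $a<x<v$. Symmetrically, $h>0$ on $(w,b)$ and $h<0$ beyond $b$. Integrating from $a$ and from $b$ gives the result. ■

A *chord* of $f\in\mathcal C$ is an interval $[a,b]=[m-r,m+r]$, $r>0$, whose endpoints are contact points of one quadratic $q\ge f$. A *fan* is a family of chords, indexed by a *label* $\theta$ in an open half-line, that is continuous and nested, with $r$ increasing strictly from $0$ to $\infty$. The point to which the chords shrink is the *center* of the fan. For $|x-c|$, the chords $[c-\theta,c+\theta]$ form a fan.

A fan exhausts $\mathbb R$. Indeed, $\lambda=(f'(b)-f'(a))/(4r)\to0$ as $r\to\infty$. If one endpoint stayed bounded, a limit of the quadratics would be an affine majorant of $f$, which is impossible.

**Lemma 4.2.** *Let $f\in\mathcal C$ have a fan, and let $t>0$. For each of its chords with $r^2\ge t$, put*

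$$y_\pm=m\pm\sqrt{r^2-t}.\tag{4.2}$$

*Every $y\in\mathbb R$ equals $y_-$ or $y_+$ for exactly one label. The distribution on the endpoints of that chord with mean $y$ attains $T_tf(y)=q(y)+\lambda t$. The intervals $[y_-,y_+]$ with $r^2>t$ form a fan of $T_tf$ whose endpoints are strictly monotone.*

*Proof:* The points $y_\pm$ solve $(y-a)(b-y)=t$. The left side is the variance of the distribution on $\{a,b\}$ with mean $y$. For fixed $y$, it is continuous in the label, is strictly increasing once positive, and takes every positive value. This gives existence, uniqueness and monotonicity. The distribution is carried by contact points of $q$, so the majorant $q+\lambda t$ of $T_tf$ touches it at $y_\pm$. ■

We say that the chord *serves* $y_-$ and $y_+$. That one chord serves two states is the source of recombination. Applying the lemma twice also gives $T_sT_tf=T_{s+t}f$ whenever $f$ has a fan.

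**Lemma 4.3.** *Let $f\in\mathcal B$ be infinitely differentiable, with $f''$ strictly increasing to the left of $c$ and strictly decreasing to the right. Then $f$ has a fan with center $c$, and $T_tf\in\mathcal B$ for all $t>0$.*

*Proof:* A quadratic tangent to $f$ at $a=m-r$ and $b=m+r$ exists exactly when

$$\Psi(m,r)=f'(a)+f'(b)-\frac{f(b)-f(a)}{r}=0.$$

By the convexity and concavity of $f'$, we have $\Psi(c-r,r)\ge0\ge\Psi(c+r,r)$. So there is a zero for each $r$, and it gives a chord by Lemma 4.1.

At any zero, Rolle's theorem shows that $f''=2\lambda$ at two points of $(a,b)$. Hence $a<c<b$, and the numbers $d_a=2\lambda-f''(a)$ and $d_b=2\lambda-f''(b)$ are positive. At a zero we also have $\Psi_m=-(d_a+d_b)$ and $\Psi_r=d_a-d_b$. The zero $m(r)$ is therefore unique and smooth, with $|dm/dr|<1$. This gives the fan.

Now regard $m$, $\lambda$ and $q$ as functions of $\rho=r^2$, and let a dot denote $d/d\rho$. Differentiating $q(a)=f(a)$ and $q(b)=f(b)$ gives $\dot q(a)=\dot q(b)=0$. Thus

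$$\dot q(x)=\dot\lambda\,\big((x-m)^2-\rho\big).$$

Fix $t\ge0$ and let $W=T_tf$, where $T_0f=f$. Parametrize the line by $y=m+s$ with $\rho=s^2+t$, excluding $s=0$ if $t=0$. Then $dy/ds=J(s)=1+2s\dot m$. This is positive for $|s|\le r$, because $2r|\dot m|<1$. Differentiating $W'(y)=q'(y)$ gives

$$W''(y)=2\lambda+\frac{4s^2\dot\lambda}{J(s)}.\tag{4.3}$$

A second differentiation gives

$$W'''(y)=\frac{4s\,H(s)}{J(s)^3},\qquad H(s)=3\dot\lambda J(s)+s^2(A+Bs),\tag{4.4}$$

where $A=4\dot\lambda\dot m^2+2\ddot\lambda$ and $B=4(\ddot\lambda\dot m-\dot\lambda\ddot m)$.

The coefficients of the cubic $H$ depend only on $\rho$. We may therefore fix one chord and compare different values of $t$ along it. The values $s=\pm r$ correspond to $t=0$. There, (4.3) and $d_b>0$ give $\dot\lambda<0$. Likewise, (4.4) and $f'''(a)\ge0\ge f'''(b)$ give $H(\pm r)\le0$.

The affine function $M(s)=3\dot\lambda J(s)+\rho(A+Bs)$ equals $H$ at $\pm r$, so it is nonpositive on $[-r,r]$. Consequently, for $|s|<r$,

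$$H(s)=3\dot\lambda J(s)\Big(1-\frac{s^2}{\rho}\Big)+\frac{s^2}{\rho}M(s)<0.$$

For $t>0$, it follows that $W'''$ is positive when $s<0$ and negative when $s>0$. ■

**Lemma 4.4.** *If $f_j\in\mathcal B$ converge uniformly to $f\in\mathcal C$, then their modes are bounded and $f\in\mathcal B$.*

*Proof:* The derivatives converge wherever $f$ is differentiable. If a subsequence of modes tends to $c\in[-\infty,\infty]$, then $f'$ is convex to the left of $c$ and concave to the right. If $c$ were infinite, $f'$ would be a bounded convex or concave function on $\mathbb R$, and hence constant. ■

**Theorem 4.1.** *Every $f\in\mathcal B$ has a fan, and $T_tf\in\mathcal B$ for all $t>0$.*

*Proof:* Let $f_\epsilon$ be the convolution of $f$ with a centered normal density of variance $\epsilon$. By Ibragimov's theorem [5], the convolution of a unimodal distribution with a log-concave density is unimodal. So $f_\epsilon''$ is unimodal. It is also analytic and nonconstant, so Lemma 4.3 applies.

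As $\epsilon\to0$, we have $f_\epsilon\to f$ and $T_tf_\epsilon\to T_tf$ uniformly. Lemma 4.4 gives $T_tf\in\mathcal B$.

The midpoint functions $m_\epsilon(r)$ are 1-Lipschitz, and $m_\epsilon(0+)$ is bounded by Lemma 4.4. A subsequence converges locally uniformly to a 1-Lipschitz function $m(r)$. For each $r$, the corresponding quadratics have bounded coefficients, and any limit of them dominates $f$ and touches it at $m(r)\pm r$. These chords form a fan. ■

**5. Recombining two-point trees.** We next follow a fan through a recourse step, omitting the stage index. Suppose that $W\in\mathcal B$ has the fan $[y_-,y_+]$ of Lemma 4.2, and that $V$ is obtained from $W$ as in (3.3). Let $z(v,w)$ be the abscissa at which the tangents to $W$ at $v$ and $w$ cross.

Consider the labels for which $[y_-,y_+]\cap[\alpha,\beta]$ has positive length. They form an open half-line, on which we define

$$[a,b]=\begin{cases}
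[y_-,\ y_+]&\text{if }\alpha\le y_-,\ y_+\le\beta,\\
[y_-,\ 2z(y_-,\beta)-y_-]&\text{if }\alpha\le y_-,\ y_+>\beta,\\
[2z(\alpha,y_+)-y_+,\ y_+]&\text{if }\alpha>y_-,\ y_+\le\beta,\\
[a^*-(\theta-\theta^*),\ b^*+(\theta-\theta^*)]&\text{if }\alpha>y_-,\ y_+>\beta.
\end{cases}\tag{5.1}$$

The last case, if it occurs, holds on a half-line $\theta>\theta^*$, and $[a^*,b^*]$ is the interval assigned to $\theta^*$.

**Lemma 5.1.** *We have $V\in\mathcal B$, and (5.1) is a fan of $V$. Its chords satisfy $a<\beta$ and $b>\alpha$. Any endpoint lying in $(\alpha,\beta)$ equals $y_-$ or $y_+$ for the same label.*

*Proof:* The measure $V''$ is the restriction of $W''$ to $[\alpha,\beta]$, so it is unimodal. In the first case of (5.1), we have a chord because $V\le W$, with equality at $y_\pm$.

In the second case, let $q_0$ be the quadratic of the chord $[y_-,y_+]$ of $W$. Let $q_1$ be the quadratic that is tangent to $W$ at $a=y_-$ and equals $W$ at $\beta$. Then $q_1\le q_0$. For $h=(W-q_1)'$, this gives

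$$h(a)=0,\qquad\int_a^\beta h=0,\qquad\int_\beta^{y_+}h\ge0.\tag{5.2}$$

If $h(\beta)<0$, then $h$ is positive somewhere in $(a,\beta)$ and somewhere in $(\beta,y_+)$, contrary to (4.1). So $W'(\beta)\ge q_1'(\beta)$. The midpoint rule for $q_1$ now gives $z(a,\beta)\ge(a+\beta)/2$, that is, $b\ge\beta$.

The tangent to $V$ at $b$ is thus the tangent to $W$ at $\beta$. By the midpoint rule, some quadratic $q$ is tangent to $V$ at $a$ and $b$. Lemma 4.1 gives $q\ge V$ unless $q=V$ on $[a,b]$.

In that event, $b=\beta$, $q=q_1$, and $q\ge V$ on $[a,\infty)$. If $q_1=q_0$, there is nothing more to prove. Otherwise the last inequality in (5.2) is strict, so $h$ is positive somewhere beyond $\beta$. Since $h(a)=h(\beta)=0$, (4.1) gives $h\ge0$ to the left of $a$. Hence $q\ge W\ge V$ there as well.

The chords in the second case are nested. If not, two of them, with quadratics $q$ and $\tilde q$, would satisfy $a<\tilde a<b<\tilde b$. The difference $q-\tilde q$ would weakly alternate in sign at these four points, and so would vanish identically. But then $q'(b)=q'(\tilde b)=u$, which is impossible.

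The third case is symmetric. In the fourth, $[a^*,b^*]$ contains $[\alpha,\beta]$ and so is centered at $z(\alpha,\beta)$. The larger concentric intervals are chords by the midpoint rule and Lemma 4.1.

By the midpoint rule, the formulas agree where the cases meet. The length is strictly increasing and unbounded. In the first three cases it is at most twice the length of $[y_-,y_+]\cap[\alpha,\beta]$, so it starts from zero. The remaining assertions can now be read from (5.1). ■

In the next theorem, a line search means the exact solution of one continuous monotone equation in one unknown.

**Theorem 5.1.** *Suppose that $f\in\mathcal B$ and (1.3) holds.*

*(a) All the functions $V_k$ and $W_k$ belong to $\mathcal B$.*

*(b) The bound $U$ is attained by a distribution under which $x_0,\dots,x_n$ is a Markov chain, every state has two successors, and $x_k$ takes at most $2k$ values for $k=1,\dots,n$.*

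*(c) Suppose that $S(f)$ is known and that the chords of a fan of $f$, with their quadratics, can be evaluated. Then $U$, all the thresholds and this chain are found with at most $3n+1$ successive line searches. Each trial point requires $O(n)$ arithmetic operations and square roots, and at most one chord of $f$.*

*Proof:* Start with a fan of $f$, and apply Theorem 4.1, Lemma 4.2 and Lemma 5.1 backward in time. This proves (a) and gives a fan of each $V_k$.

Let $x_{k+1}$ be distributed, with mean $y_k$, on the endpoints of the chord of $V_{k+1}$ that serves $y_k$. By Lemma 4.2 and Theorem 3.1, this chain attains $U$.

Let $\Theta_k$ be the set of labels of the chords used for $x_k$, so that $|\Theta_1|=1$. Consider an endpoint of a chord with label $\theta\in\Theta_k$, $k<n$. If it lies in $(\alpha_k,\beta_k)$, the policy does not move it. By Lemma 5.1, it is then served by the chord of $V_{k+1}$ with the *same* label $\theta$. Otherwise, a left endpoint is sent to $\alpha_k$ and a right endpoint to $\beta_k$. The only possible new labels are therefore those serving the two thresholds.

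If both thresholds are reached, then, by nesting, the largest chord in use has $a\le\alpha_k$ and $b\ge\beta_k$. Neither of its endpoints lies in $(\alpha_k,\beta_k)$, so it contributes nothing beyond the two threshold labels. In all cases,

$$|\Theta_{k+1}|\le|\Theta_k|+1.$$

Thus $|\Theta_k|\le k$, which proves (b).

For (c), suppose that the stages after $k$ have been processed. For a given label, we obtain the chord of $V_{k+1}$ from that of $f$ by alternating (4.2) and (5.1). Each step takes a bounded number of operations, since a chord's quadratic is determined by the values and slopes at its endpoints.

One search solves $r^2=t_{k+1}$ and gives the center of the fan of $W_k$ and the slope there. Comparing this slope with $l_k$ and $u_k$ shows which branch $y_\pm$ contains each finite threshold. At most two further searches solve $q'(y_\pm)=l_k$ and $q'(y_\pm)=u_k$. These equations are monotone by (3.2). When both thresholds are finite, $\theta^*$ is the larger of their labels. All the constants in (5.1) are now known.

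A final search finds the label serving $y_0$, and hence $U=\nu_0(x_0-y_0)+W_0(y_0)$. By the proof of (b), every label in the chain has then been found. ■

The chain has at most $n(n+1)$ states after the initial one. If all the thresholds are infinite, it has only two states at each stage. In general, however, the count cannot be improved.

**Theorem 5.2.** *Let $f(x)=\max\{x,0\}$, $t_k=1$ and $l_k=0$. For every $n$, there are prices $u_k$ for which the distribution attaining $U$ is unique and $x_k$ takes exactly $2k$ values for $k=1,\dots,n$.*

*Proof:* Working backward, choose $\beta_k$ to the left of the center of the fan of $W_k$, in such a way that $W_k$ is not quadratic on $[\beta_k-2,\beta_k]$. This is possible because a strictly convex Lipschitz function is not quadratic on a half-line. Put $u_k=W_k'(\beta_k)>0$. Then (1.3) holds, $\alpha_k=-\infty$, and only the second case of (5.1) occurs.

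A chord that serves a point has length at least $2$, so $V_k$ is not quadratic on it. This also holds for $V_n=f$. By Lemma 4.1, its endpoints are its only contact points. Lemma 3.1 and Theorem 3.1 give uniqueness.

Two distinct chords of this kind share no endpoint. Otherwise their quadratics would be tangent at a common point, so that one lies above the other. As the upper one has a second contact point, they would coincide.

Suppose that $k<n$ chords are used for $x_k$. Their left endpoints are $k$ distinct points below $\beta_k$, and their right endpoints are sent to $\beta_k$. So $y_k$ takes $k+1$ values, all to the left of the center. These are served by $k+1$ distinct chords, and the result follows by induction. ■

As an example, let $n=2$, $x_0=0$ and $f(x)=50\max\{x,0\}$. The purchase prices are $u_0=9$ and $u_1=25$, with $l_0=l_1=0$. The variances are $t_1=4$ and $t_2=9$.

By (2.2), $W_1(y)=25(y+\sqrt{y^2+9})$, so $\beta_1=0$. The chord $[-5,5]$ of $f$ serves $y_-=-4$. The tangents to $W_1$ at $-4$ and $0$ have slopes $5$ and $25$ and cross at $-3/2$. So (5.1) gives the chord $[-4,1]$ of $V_1$. This chord serves $-3$, where the slope is $9=u_0$. Hence $\beta_0=-3$. The resulting tree is given in Table 1.

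Table 1. Worst-case tree

| $k$ | $y_k$ | Values of $x_{k+1}$ | Probabilities |
|---|---|---|---|
| 0 | $-3$ | $-4,\ 1$ | $0.8,\ 0.2$ |
| 1 | $-4$ | $-5,\ 5$ | $0.9,\ 0.1$ |
| 1 | $0$ | $-3,\ 3$ | $0.5,\ 0.5$ |

The bound is $U=27+0.8(25)+0.2(25+75)=67$. Scarf's bound for a single purchase with total variance $13$ is $\sqrt{13\cdot9\cdot41}\approx69.26$.

**6. Necessity of the convex–concave condition.** The condition of [1] is only sufficient for a single expectation. One intermediate recourse decision makes it necessary.

**Theorem 6.1.** *If $f\in\mathcal C\setminus\mathcal B$, there is a problem with $n=2$ and terminal cost $f$, satisfying (1.3), in which $\xi_1$ takes at least three values under every distribution attaining $U$.*

*Proof:* Since $T_tf\to f$ uniformly as $t\to0$, Lemma 4.4 allows us to choose $t_2$ with $W_1=T_{t_2}f\notin\mathcal B$. Let $\phi$ be the convex conjugate of $W_1$. On $S(f)$, its derivative is the inverse of $W_1'$. Thus $\phi'$ is not concave and then convex.

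On some equally spaced grid in $S(f)$, a positive third difference of $\phi$ must therefore precede a negative one. Otherwise, the linear interpolants of the first difference quotients would be concave and then convex, and so would their limit $\phi'$.

Choose two such third differences with only zeros between them, and let $p_0<\dots<p_j$, $j\ge4$, be the grid points involved. Some quadratic $\psi$ equals $\phi$ at $p_1,\dots,p_{j-1}$ and exceeds it at $p_0$ and $p_j$. After a small change in $\psi$, the function $h=\phi-\psi$ has the signs $-,+,-,+,-$ at $p_0,p_1,p_2,p_3,p_j$.

Let $l$ be the last zero of $h$ before $p_1$, and $u$ the first zero after $p_3$. Let $\mu>0$ be the least number for which

$$h_1(p)=h(p)+\mu(p-l)(u-p)$$

is nonnegative on $[p_1,p_3]$. Then $h_1\ge0$ on $[l,u]$. Its zeros there are $l$, $u$ and a nonempty subset of $(p_1,p_3)$.

The quadratic $\phi-h_1$ agrees with the strictly convex function $\phi$ at three points, so it is strictly convex. Let $q$ be its conjugate. With the prices $l$ and $u$ at both stages,

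$$V_1(x)=\max_{l\le p\le u}\{px-\phi(p)\}\le q(x).$$

Equality holds exactly when $q'(x)$ is a zero of $h_1$ in $[l,u]$. Hence the smallest contact point $a$ and the largest contact point $b$ are isolated, and there is a third contact point $v$ between them.

Give $a,v,b$ the probabilities $(1-\epsilon)/2,\ \epsilon,\ (1-\epsilon)/2$. Let $x_0$ and $t_1$ be the mean and variance of this distribution. The thresholds at stage $0$ are infinite, so $y_0=x_0$, and $q$ solves (3.1) there. By Theorem 3.1, $x_1$ lies in the contact set under every distribution attaining $U$.

The pair $\{a,b\}$ cannot give these moments, because they imply $E(x_1-a)(b-x_1)>0$. Any other pair of contact points is at most $b-a-\delta$ apart, for a fixed $\delta>0$. Its variance is at most $(b-a-\delta)^2/4$, which is less than $t_1$ for small $\epsilon$. ■

Binary branching alone does not cause recombination, even with a scalar state.

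**Theorem 6.2.** *For every $n$, there is a problem with $f\in\mathcal C$, satisfying (1.3), in which the distribution attaining $U$ is unique and binary and $x_n$ takes $2^n$ values.*

*Proof:* We add three requirements to the induction: $0$ lies in all the intervals in (1.3), $Ef'(x_n)=0$, and $f$ is strongly convex on the convex hull of the final states. For $n=1$, take $f(x)=\sqrt{1+x^2}$, $x_0=0$, $t_1=1$ and $(l_0,u_0)=(-1,1)$. The quadratic $(x^2+3)/\sqrt8$ dominates $f$ and touches it only at $\pm1$.

Now take such a problem with terminal cost $F$ and final states $v_1<\dots<v_N$, $N=2^n$. After a translation, $v_1>0$. Put $I=[v_1,v_N]$, and choose $\eta>0$ so that $F-2\eta x^2$ is convex on $I$. Let $G=F-\eta x^2$, and let $\ell_i$ be its tangent at $v_i$. Then

$$G(x)\ge\ell_i(x)+\eta(x-v_i)^2\quad\text{on }I.\tag{6.1}$$

Fix $K>v_N^2$, and set

$$Q_i(x)=\ell_i(x)+\lambda_i(x-v_i)^2,\qquad \frac1{4\lambda_i}=\epsilon(K-v_i^2).$$

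Let $e_i$ be the tangent to $Q_i$ with slope $1/(2\epsilon v_i)$, and let $b_i$ be its point of tangency. As $\epsilon\to0$, the conjugates satisfy

$$\epsilon\,Q_j^*\Big(\frac1{2\epsilon v_i}\Big)\longrightarrow\frac{K+v_i^2-(v_j-v_i)^2}{4v_i^2}.$$

The limit is largest only for $j=i$. We can therefore fix $\epsilon$ so small that $e_i<Q_j$ for $j\ne i$. Since $\ell_i(v_j)<\ell_j(v_j)$, we can also arrange that $\ell_i<Q_j$ for $j\ne i$, and that each $e_i$ is steeper than $\ell_N$. Then $b_i>v_i$. Moreover, $e_i(v_N)<Q_N(v_N)=\ell_N(v_N)$, so $e_i<G$ on $I$.

For small $t>0$, put $a_i=v_i-t/(b_i-v_i)$. Let $g$ be the maximum of the $2N$ tangents to the quadratics $Q_i-\lambda_it$ at $a_i$ and $b_i$. These lines tend to $\ell_i$ and $e_i$ as $t\to0$, so the strict inequalities above persist. Hence $Q_i-\lambda_it$ dominates $g$ and touches it only at $a_i$ and $b_i$. The $2N$ points are distinct, since a different single line is active at each. It follows that $T_tg$ is tangent to $G$ at $v_i$, and that the unique optimal distribution there is on $\{a_i,b_i\}$.

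We claim that $T_tg\le G$ on $I$ for small $t$. Apply (2.2) to the maximum of the two lines with index $i$. For $(y,t)$ near $(v_i,0)$, its optimal quadratic is close to $Q_i$, and therefore dominates all the other lines. So on a fixed neighborhood of $v_i$, $T_tg$ is given by Scarf's formula, and its second derivative is $O(t)$. The claim there follows from (6.1). On the rest of $I$, it follows because $T_tg$ converges uniformly to $\max_i\max\{\ell_i,e_i\}<G$.

Define the new terminal cost $f$ to be $g+\eta(x^2-t)$ on a compact interval containing the $2N$ points in its interior, and continue it by supporting lines outside. Then $T_tf\le F$ on $I$, with the same values and slopes at the $v_i$, and with the same unique optimal distributions as for $g$.

Add a stage with $t_{n+1}=t$, $l_n=F'(v_1)$ and $u_n=F'(v_N)$. Since $EF'(x_n)=0$, we have $0\in(l_n,u_n)\subset S(f)$. The new $V_n$ satisfies $V_n\le F$ everywhere, with equality at the $v_i$.

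By backward induction, each new $W_k$ and $V_k$ is at most the old one, with equality at the states of the old tree. The slopes at those states, the decisions and the unique optimal transitions are therefore unchanged. By Theorem 3.1, the unique distribution attaining $U$ is the old tree with each $v_i$ split into $a_i$ and $b_i$. The added requirements hold again, by (3.2) and the definition of $f$. ■

**7. Conclusions.** For the scalar problem (1.1), with a nonaffine Lipschitz convex terminal cost and prices satisfying (1.3), the condition of Birge and Dulá characterizes exactly those terminal costs for which binary trees always give the best bound. Under this condition the tree also recombines, because a path keeps its label until it reaches a threshold. The number of states is then at most quadratic in the horizon, and the number of line searches is linear.

Our results do not cover range restrictions, capacity limits or nonlinear costs on intermediate states. We have counted exact line searches and have not analyzed the propagation of rounding errors between stages.
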